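\documentclass[reqno,12pt]{amsart}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\B}{{\mathbb B}}
\newcommand{\M}{{\mathbb M}}
\newcommand{\R}{{\mathbb R}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cT}{{\mathcal T}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Auxiliary space preconditioners for VEMs: a short proof]
{Auxiliary space preconditioners for virtual element methods on regular
polytopal meshes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Virtual element methods, auxiliary space preconditioner,
jump coefficients, minimum energy principle}

\begin{abstract}
We give a short, self-contained proof of Zhu's theorem that a pointwise
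smoother and an auxiliary linear finite element space precondition the
conforming virtual element method uniformly in the mesh size and the
coefficient jumps. The proof covers every fixed order in two and three
dimensions, for elementwise constant coefficients, stable local forms, and
elements with a regular subtriangulation. It compares the smoother directly
with the energy of functions that vanish at the vertices, and needs no
interpolation error estimates. For the multiplicative preconditioner the
smoother is assumed to be convergent, for example symmetric Gauss-Seidel or
damped Jacobi. An example shows that undamped Jacobi can fail there.
\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the linear systems obtained when the diffusion problem
\begin{equation}\label{eqn:model}
  -\nabla\cdot(\kappa\nabla u)=f \mbox{ in }\Omega,
  \qquad u=0 \mbox{ on }\partial\Omega,
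\end{equation}
is discretized by the conforming virtual element method (VEM) of a fixed order
$k\ge1$. The domain $\Omega\subset\R^d$, $d=2,3$, is a polytope. The
coefficient $\kappa$ is a positive constant on each element, and its jumps are
arbitrary.

The VEM goes back to \cite{basic}, and its standard three-dimensional form to
\cite{ahmad,guide}. Its shape functions are not known explicitly, so estimates
that are routine for finite elements take real work. Stability bounds, inverse
inequalities and norm equivalences are developed in \cite{BLR,BGS,BS,CH,HY}.

In \cite[Theorem~3.6]{Zhu}, Zhu showed that the additive and multiplicative
auxiliary space preconditioners built on the $\P_1$ finite element space of a
subtriangulation are uniform in the mesh size and in $\kappa$. The case $k=1$
is the subject of \cite{Zhu2}, and related preconditioners for mixed VEMs are
studied in \cite{BN}. The proof in \cite{Zhu} follows the framework of
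\cite{Xu,HX} and passes through the scaled norm
$h^{-1}\|\kappa^{1/2}v\|_{0}$. The smoother is identified with this norm. For
virtual functions that step, whose details are omitted there, rests on the
$H^1$--$L^2$ inverse inequality and the $L^2$--$\ell^2$ norm equivalence
\cite[Theorems~3.6 and~4.5]{CH}. To return to the energy, the proof then needs
$L^2$ error estimates for both the prolongation and the nodal interpolation of
virtual functions.

We avoid this passage through $L^2$. After the auxiliary component is
subtracted from a virtual function, the remainder vanishes at every vertex. For
such a function the diagonal of the stiffness matrix is bounded by the energy
itself, and the energy is bounded by the triangle inequality. The inverse
inequality, the $L^2$ norm equivalence and both error estimates drop out, as do
fractional Sobolev norms and global quasi-uniformity. Two one-sided bounds on a
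single element remain (Lemma~\ref{lem:local}). We prove them from
Poincar\'e-type and trace inequalities and integration by parts. The
multiplicative case then follows from the additive one by another triangle
inequality.

The ingredients have precedents. Bounding the diagonal on functions that vanish
at the vertices is the idea of two-level hierarchical bases for finite elements
\cite{AG}. Bounds like those of Lemma~\ref{lem:local} can be deduced from
\cite{CH,BGS,HY}, and the minimum energy argument that we use for one of them is
from \cite{BS}. The matrix arguments are standard \cite{Nep,Xu,Vas}. What we
contribute is the shorter route through them.

The result, Theorem~\ref{thm:aux}, holds under the mesh and stability
assumptions of \cite{Zhu}. It covers the additive preconditioner with Jacobi or
symmetric Gauss-Seidel smoothing. It covers the multiplicative one with
symmetric Gauss-Seidel or sufficiently damped Jacobi smoothing. Damping is not
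mentioned in \cite{Zhu}, but without it the multiplicative preconditioner need
not be positive definite.

Section~\ref{sec:vem} recalls the discretization and proves the local bounds.
Section~\ref{sec:aux} proves the theorem, Section~\ref{sec:ex} gives the example
on damping, and Section~\ref{sec:con} concludes. We write $x\lesssim y$ if
$x\le Cy$, where $C$ depends only on $k$ and on the constants
$\rho,c_1,c_2,\omega,\gamma$ introduced below. We write $x\simeq y$ if
$x\lesssim y\lesssim x$. Symmetric matrices are compared as quadratic forms.

\section{Virtual Element Methods}\label{sec:vem}
We denote by $(\cdot,\cdot)_G$ and $\|\cdot\|_{0,G}$ the inner product and norm
of $L^2(G)$, and by $\|\cdot\|_{1,G}$ and $|\cdot|_{1,G}$ the norm and seminorm
of $H^1(G)$. The diameter of $G$ is $h_G$. Let $\cT_h$ be a conforming partition
of $\Omega$ into simple polytopes $K$, with $\kappa|_K=\kappa_K>0$ constant. We
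assume the following, for a fixed $\rho>0$.
\begin{enumerate}
\item[({\bf A})] There is a conforming simplicial mesh $\cT_h^c$ of $\Omega$
that restricts to a triangulation $\cT_K$ of each $K\in\cT_h$. Every simplex of
$\cT_K$ contains a ball of radius $\rho h_K$, and the edges of $K$ are not
subdivided.
\end{enumerate}
This is the setting of \cite{Zhu}, with the regularity of $\cT_K$ spelled out as
in its source \cite[Assumption~A2]{CH}. In particular $\cT_K$ has at most
$\rho^{-d}$ simplices. It may have nodes inside $K$ or inside the faces of $K$.

Let $G$ be an element or a face, with centroid $x_G$. Let $\M_l(G)$ be the basis
of $\P_l(G)$ formed by the scaled monomials $((x-x_G)/h_G)^\alpha$,
$|\alpha|\le l$, in Cartesian coordinates on $G$. We set $\P_{-1}=\{0\}$ and
$\M_{-1}=\emptyset$. The virtual element spaces are
\begin{align*}
 V_h^K&:=\{v\in H^1(K): v|_{\partial K}\in\B_k(\partial K),\
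          \Delta v\in\P_{k-2}(K)\},\\
 V_h&:=\{v\in H^1_0(\Omega): v|_K\in V_h^K\ \ \forall K\in\cT_h\}.
\end{align*}
On the boundary of a polygon, $\B_k$ consists of the continuous functions that
lie in $\P_k(e)$ on each edge $e$. On the boundary of a polyhedron, it consists
of the continuous functions that lie, on each face $F$, in the space
\begin{align*}
 W_k(F):=\{v\in H^1(F):\ & v|_{\partial F}\in\B_k(\partial F),\
          \Delta v\in\P_k(F),\\
 &(v-\Pi_F^\nabla v,m)_F=0\ \ \forall m\in\M_k(F)\setminus\M_{k-2}(F)\}
\end{align*}
of \cite{ahmad,guide}. Here derivatives are taken in the plane of $F$. The
polynomial $\Pi_F^\nabla v\in\P_k(F)$ satisfies
$(\nabla(v-\Pi_F^\nabla v),\nabla p)_F=0$ for all $p\in\P_k(F)$. It has the same
average as $v$, taken over the vertices if $k=1$ and over $F$ if $k\ge2$.

The degrees of freedom $\chi_i$ on $K$ are
\begin{itemize}
\item the values at the vertices and at the $k-1$ interior Gauss-Lobatto points
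of each edge;
\item the moments $|G|^{-1}(v,m)_G$, $m\in\M_{k-2}(G)$, where $G$ is $K$ or, if
$d=3$, a face of $K$.
\end{itemize}
By construction \cite{basic,ahmad}, they are unisolvent on $V_h^K$, those on a
closed edge or face determine the trace there, and $V_h^K$ contains the
constants. We write $\phi_i$ for the dual basis. Each element has at most
$N\lesssim1$ degrees of freedom, and $|\chi_i(v)|\le\max_{\overline K}|v|$ for
continuous $v$.

The discrete form is $a_h=\sum_K a_h^K$. All we use about the symmetric local
forms $a_h^K$ is the usual stability assumption: for fixed $c_1,c_2>0$,
\begin{equation}\label{eqn:stab}
 c_1\kappa_K|v|_{1,K}^2\le a_h^K(v,v)\le c_2\kappa_K|v|_{1,K}^2,
 \qquad\forall v\in V_h^K .
\end{equation}

In the next two proofs we scale to $h_K=1$. Then every simplex $T$ of $\cT_K$,
and each of its subsimplices, has diameter at most $1$ and inradius at least
$\rho$. For polynomials of bounded degree on such a simplex, the usual norms are
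therefore uniformly equivalent. These include Sobolev norms, $L^2$ norms
weighted by a fixed product of barycentric coordinates, and the coefficient and
Sobolev norms on the element or face of the same dimension that contains it. We
use this without further comment.

\begin{lemma}\label{lem:tools}
Assume {\rm({\bf A})} and let $h_K=1$.
\begin{enumerate}
\item[(i)] For each $v\in H^1(K)$ there is a constant $c$ such that
\[
 \|v-c\|_{0,K}+\|v-c\|_{0,\partial K}\lesssim|v|_{1,K}.
\]
\item[(ii)] Let $G$ be $K$ or a face of $K$, and let $-1\le l\le k$. If
$\phi,u\in H^1(G)$ agree on $\partial G$ and $\Delta\phi\in\P_l(G)$, then
\begin{equation}\label{eqn:minen}
 \|\phi\|_{1,G}\lesssim\|u\|_{1,G}+\sum_{m\in\M_l(G)}|(\phi,m)_G| .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $c_T$ be the mean of $v$ on $T\in\cT_K$. The Poincar\'e and trace
inequalities on a simplex give
$\|v-c_T\|_{0,T}+\|v-c_T\|_{0,\partial T}\lesssim|v|_{1,T}$. Hence
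$|c_T-c_{T'}|\lesssim|v|_{1,K}$ if $T$ and $T'$ share a facet. Any two simplices
are joined by a chain of at most $\rho^{-d}$ such pairs, so any $c_T$ will do.

(ii) We argue as in \cite[Lemmas~3.4 and~3.12]{BS}. Let $b$ be the product of
the barycentric coordinates of one simplex in the triangulation of $G$, extended
by zero. Define $q\in\P_l(G)$ by
\[
 (bq,p)_G=(\phi-u,p)_G,\qquad\forall p\in\P_l(G),
\]
and put $\zeta=u+bq$. Taking $p=q$ bounds $\|q\|_{0,G}$, and hence
$\|\zeta\|_{1,G}$, by a multiple of the right side of \eqref{eqn:minen}. The
difference $\eta=\phi-\zeta\in H_0^1(G)$ is orthogonal to $\P_l(G)$, so
$(\nabla\phi,\nabla\eta)_G=-(\Delta\phi,\eta)_G=0$. This gives
$|\eta|_{1,G}\le|\zeta|_{1,G}$. Finally $\|\eta\|_{0,G}\le|\eta|_{1,G}$ by
Friedrichs' inequality, since $h_G\le1$.
\end{proof}

The next lemma contains the only two estimates on virtual functions that
Section~\ref{sec:aux} uses.

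\begin{lemma}\label{lem:local}
Assume {\rm({\bf A})}. For every $v\in V_h^K$, every vertex $x$ of $K$ and every
degree of freedom $\chi_i$ on $K$,
\begin{align}
 |\chi_i(v-v(x))|&\lesssim h_K^{1-d/2}|v|_{1,K},\label{eqn:dof}\\
 |\phi_i|_{1,K}&\lesssim h_K^{d/2-1}.\label{eqn:basis}
\end{align}
\end{lemma}
\begin{proof}
Scale to $h_K=1$. It is enough to check two facts about boundary values:
\begin{enumerate}
\item[(a)] $\max_e|v|\lesssim\|v\|_{0,\partial K}$ for all $v\in V_h^K$ and all
edges $e$ of $K$;
\item[(b)] $\phi_i|_{\partial K}$ has an extension $u$ with
$\|u\|_{1,K}\lesssim1$.
\end{enumerate}
Indeed, take $c$ from Lemma~\ref{lem:tools}(i). By (a) for the point values, and
by the Cauchy-Schwarz inequality for the moments, every degree of freedom of
$v-c$ has modulus $\lesssim|v|_{1,K}$. One of them is $v(x)-c$, so
\eqref{eqn:dof} follows. The bound \eqref{eqn:basis} follows from (b) and
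\eqref{eqn:minen} with $l=k-2$, because each degree of freedom of $\phi_i$ is
$0$ or $1$.

For $d=2$, (a) holds because $v|_e$ is a polynomial. For (b), take the
continuous piecewise $\P_k$ function on $\cT_K$ that equals $\phi_i$ on
$\partial K$ and vanishes at the interior Lagrange nodes. This settles the
two-dimensional case.

\emph{Proof of {\rm(a)} for $d=3$.} Let $T$ be a triangle of $\cT_K$ that lies
in a face of $K$ and has $e$ as a side. Let $\lambda_0,\lambda_1,\lambda_2$ be
its barycentric coordinates, with $\lambda_0=0$ on $e$. We test with a bubble,
as in a posteriori error analysis \cite{Ver}. For a polynomial $q$, the function
$\psi=\lambda_0\lambda_1^2\lambda_2^2q$ vanishes on $\partial T$, and its
gradient vanishes on $\partial T\setminus e$. Green's formula in the plane of
$T$ gives
\[
 (\Delta v,\psi)_T-(v,\Delta\psi)_T
   =|\nabla\lambda_0|\,(\lambda_1^2\lambda_2^2q,v)_e .
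\]
For $q=\lambda_0\Delta v$ the right side is zero, and we obtain
$\|\Delta v\|_{0,T}\lesssim\|v\|_{0,T}$. Next let $q$ be the polynomial $v|_e$,
extended constantly in the direction normal to $e$. Then
\[
 \|v\|_{0,e}^2\lesssim(\|\Delta v\|_{0,T}+\|v\|_{0,T})\|v\|_{0,e}
 \lesssim\|v\|_{0,T}\|v\|_{0,e},
\]
which proves (a).

\emph{Proof of {\rm(b)} for $d=3$.} On a face $F$ put $p=\Pi_F^\nabla\phi_i$.
The edge values of $\phi_i$ and its moments of degree at most $k-2$ are bounded,
so (cf.\ \cite[Lemma~3.7]{BS})
\[
 |p|_{1,F}^2=(\phi_i,\partial_np)_{\partial F}-(\phi_i,\Delta p)_F
 \lesssim|p|_{1,F}.
\]
The average of $p$ lies in $[0,1]$, and hence $\|p\|_{0,F}\lesssim1$. By the
definition of $W_k(F)$, all moments of $\phi_i$ on $F$ of degree at most $k$ are
then bounded. Now \eqref{eqn:minen}, with $l=k$ and the piecewise polynomial
extension used for $d=2$, gives $\|\phi_i\|_{1,F}\lesssim1$.

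Set $u=\phi_i$ on $\partial K$. Extend $u$ to the simplices and subsimplices
$\sigma\not\subset\partial K$ of $\cT_K$ in order of increasing dimension. If
$\sigma$ is a node, put $u=0$ there. Otherwise let $x_\sigma$ be its centroid
and put
\[
 u(x_\sigma+t(y-x_\sigma))=t\,u(y),\qquad y\in\partial\sigma,\quad 0\le t\le1.
\]
At this point $|u|+|\nabla u|\lesssim|u(y)|+|\nabla_{\partial\sigma}u(y)|$. So
$\|u\|_{1,\sigma}$ is bounded by a multiple of the sum of the $H^1$ norms of $u$
on the facets of $\sigma$. The resulting function is continuous and piecewise
$H^1$, and $\|u\|_{1,K}\lesssim1$.
\end{proof}

\section{Auxiliary Space Preconditioner}\label{sec:aux}
Let $V_h^c\subset H_0^1(\Omega)$ be the continuous $\P_1$ finite element space
on $\cT_h^c$. We identify functions with their vectors of degrees of freedom,
which does not change the spectra of the preconditioned operators. Let $A$ be
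the matrix of $a_h$ on $V_h$, and $A_c$ the matrix of
$(\kappa\nabla\cdot,\nabla\cdot)_\Omega$ on $V_h^c$. Write $A=L+D+L^t$, with $D$
diagonal and $L$ strictly lower triangular. For a positive semidefinite matrix
$X$ put $\|v\|_X^2=v^tXv$.

For $w\in V_h^c$, let $I_hw=\sum_i\chi_i(w)\phi_i\in V_h$. The prolongation
$\Pi:V_h^c\to V_h$ is given on each element by
\[
 \Delta(\Pi w)=0\mbox{ in }K,\qquad \Pi w=I_hw\mbox{ on }\partial K .
\]
It preserves the values at the vertices of $\cT_h$. If
$w|_{\partial K}\in\B_k(\partial K)$, as is always the case for $d=2$, then
$I_hw=w$ on $\partial K$, and $\Pi w$ is the harmonic extension used in
\cite{Zhu}. Writing $I_hw$ makes the definition meaningful on general polygonal
faces as well.

Let $M=\Pi A_c^{-1}\Pi^t$, and let the smoother $R$ be symmetric positive
definite. The preconditioners of \cite{Zhu} are\footnote{The factor $A$ in
$I-MA$ is missing in \cite[(3.3)]{Zhu}, evidently by misprint.}
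\begin{align}
 B_{\rm add}&=R+M,\label{eqn:Badd}\\
 I-B_{\rm mul}A&=(I-RA)(I-MA)(I-RA).\label{eqn:Bmul}
\end{align}
We require that, for some constants $\omega,\gamma>0$,
\begin{equation}\label{eqn:smooth}
 \omega^{-1}A\le R^{-1}\le\gamma D .
\end{equation}
For the usual smoothers this is a well-known algebraic fact (cf.\
\cite[Proposition~6.12]{Vas}).

\begin{lemma}\label{lem:smoother}
The Jacobi smoother $R=\theta D^{-1}$, $\theta>0$, satisfies \eqref{eqn:smooth}
with $\omega=\theta N$ and $\gamma=1/\theta$. One or more symmetric Gauss-Seidel
sweeps satisfy it with $\omega=1$ and $\gamma=N^2$.
\end{lemma}
\begin{proof}
Put $d_i^K=a_h^K(\phi_i,\phi_i)^{1/2}$. By the Cauchy-Schwarz inequality,
\[
 \sum_{i,j}|A_{ij}x_iy_j|
 \le\sum_K\Big(\sum_id_i^K|x_i|\Big)\Big(\sum_jd_j^K|y_j|\Big)
 \le N\|x\|_D\|y\|_D .
\]
Hence $A\le ND$, which is the claim for Jacobi. The same bound gives
$\|D^{-1/2}(D+L)D^{-1/2}\|_2\le N$. For one symmetric Gauss-Seidel sweep,
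therefore,
\[
 A\le A+LD^{-1}L^t=(D+L)D^{-1}(D+L)^t=R^{-1}\le N^2D .
\]
With $s$ sweeps, each eigenvalue $\mu\in(0,1]$ of $RA$ becomes
$1-(1-\mu)^s\in[\mu,1]$, with the same eigenvector. So the new smoother lies
between $R$ and $A^{-1}$.
\end{proof}

We come to the main step.

\begin{lemma}\label{lem:split}
Assume {\rm({\bf A})} and \eqref{eqn:stab}. Then
\begin{equation}\label{eqn:pistab}
 \|\Pi w\|_A\lesssim\|w\|_{A_c},\qquad\forall w\in V_h^c .
\end{equation}
Moreover, each $v\in V_h$ can be written as $v=z+\Pi w$, where $w\in V_h^c$,
$z\in V_h$ vanishes at the vertices of $\cT_h$, and
\begin{equation}\label{eqn:split}
 \|z\|_D+\|w\|_{A_c}\lesssim\|v\|_A .
\end{equation}
\end{lemma}
\begin{proof}
Write $\osc_Kw=\max_{\overline K}w-\min_{\overline K}w$. For $w\in V_h^c$,
assumption ({\bf A}) gives $|w|_{1,K}\simeq h_K^{d/2-1}\osc_Kw$. Let $x$ be a
vertex of $K$. By Dirichlet's principle and \eqref{eqn:basis},
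\[
 |\Pi w|_{1,K}\le|I_hw|_{1,K}
 =\Big|\sum_i\chi_i(w-w(x))\phi_i\Big|_{1,K}
 \lesssim h_K^{d/2-1}\osc_Kw\lesssim|w|_{1,K}.
\]
Squaring, multiplying by $\kappa_K$ and summing gives \eqref{eqn:pistab}, by
\eqref{eqn:stab}.

Given $v$, let $w$ agree with $v$ at the vertices of $\cT_h$. Any other node of
$\cT_h^c$ lies inside an element or a face. There we give $w$ the value of $v$
at one vertex of that element or face. Then $w=0$ on $\partial\Omega$, and every
nodal value of $w$ in $\overline K$ is the value of $v$ at a vertex of $K$. So
\eqref{eqn:dof} gives
\[
 |w|_{1,K}\lesssim h_K^{d/2-1}\osc_Kw\lesssim|v|_{1,K},
\]
and hence $\|w\|_{A_c}\lesssim\|v\|_A$.

The remainder $z=v-\Pi w$ vanishes at all vertices. Multiply \eqref{eqn:dof} for
$z$ by \eqref{eqn:basis}. The powers of $h_K$ cancel, and we get
\begin{equation}\label{eqn:key}
 \|z\|_D^2=\sum_K\sum_i\chi_i(z)^2a_h^K(\phi_i,\phi_i)
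 \lesssim\sum_K\kappa_K|z|_{1,K}^2\lesssim\|z\|_A^2 .
\end{equation}
Finally $\|z\|_A\le\|v\|_A+\|\Pi w\|_A\lesssim\|v\|_A$ by \eqref{eqn:pistab}.
\end{proof}

We can now prove the theorem. Here
$\cK(BA)=\lambda_{\max}(BA)/\lambda_{\min}(BA)$.

\begin{theorem}\label{thm:aux}
Let $d\in\{2,3\}$ and $k\ge1$, and let $\kappa$ be a positive constant on each
element. Assume {\rm({\bf A})}, \eqref{eqn:stab} and \eqref{eqn:smooth}. Let
$B=B_{\rm add}$, or let $B=B_{\rm mul}$ and $\omega<2$. Then $B$ is symmetric
positive definite and
\[
 \cK(BA)\le C,
\]
where $C$ depends only on $k,\rho,c_1,c_2,\omega,\gamma$.

In particular, $C$ is independent of the mesh size and of $\kappa$ for both
preconditioners with symmetric Gauss-Seidel smoothing. The same holds for
$B_{\rm add}$ with Jacobi smoothing, and for $B_{\rm mul}$ with Jacobi smoothing
damped by a fixed factor $0<\theta<2/N$.
\end{theorem}
\begin{proof}
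We show that $B\simeq A^{-1}$.

\emph{Additive case.} By \eqref{eqn:pistab}, the matrix $A^{1/2}\Pi A_c^{-1/2}$
has norm $\lesssim1$. So does its transpose, which means that
$M\lesssim A^{-1}$. Also $R\le\omega A^{-1}$. Hence
$B_{\rm add}\lesssim A^{-1}$.

Conversely, given $r$, split $v=A^{-1}r$ as in Lemma~\ref{lem:split}. By
\eqref{eqn:smooth} and \eqref{eqn:split},
\[
 \|v\|_A^2=r^tz+r^t\Pi w
 \le\|r\|_R\|z\|_{R^{-1}}+\|r\|_M\|w\|_{A_c}
 \lesssim\|r\|_{B_{\rm add}}\|v\|_A .
\]
Since $\|v\|_A=\|r\|_{A^{-1}}$, this says that $A^{-1}\lesssim B_{\rm add}$.

\emph{Multiplicative case.} Expanding \eqref{eqn:Bmul} gives
\begin{equation}\label{eqn:expand}
 B_{\rm mul}=(2R-RAR)+(I-RA)M(I-AR).
\end{equation}
By \eqref{eqn:smooth} we have $RAR\le\omega R$. It follows that
\[
 (2-\omega)R\le2R-RAR\le2R,\qquad
 \|ARr\|_M\lesssim\|ARr\|_{A^{-1}}\le\sqrt\omega\,\|r\|_R .
\]
The triangle inequality now yields
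\[
 r^tB_{\rm mul}r\simeq\|r\|_R^2+\|r-ARr\|_M^2
 \simeq\|r\|_R^2+\|r\|_M^2=r^tB_{\rm add}r .
\]
The statements on particular smoothers follow from Lemma~\ref{lem:smoother}.
\end{proof}

The result on the fictitious space preconditioner \cite[Corollary~3.7]{Zhu} is
contained in the same argument.

\begin{corollary}
If $k=1$ and {\rm({\bf A})} and \eqref{eqn:stab} hold, then $\cK(MA)\le C$,
where $C$ depends only on $\rho,c_1,c_2$.
\end{corollary}
\begin{proof}
All degrees of freedom are vertex values, so $z=0$ in Lemma~\ref{lem:split}. The
additive argument then applies with $R$ omitted.
\end{proof}

\begin{remark}
The proofs use only that $\Pi$ preserves vertex values and satisfies
\eqref{eqn:pistab}. They therefore apply equally with $I_h$ in place of $\Pi$.
For every $k$, the matrix of $I_h$ can be formed without solving a local
problem.
\end{remark}

\section{An Example}\label{sec:ex}
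We show that the condition $\omega<2$ cannot simply be dropped from the
multiplicative statement. Divide the unit square into $n\times n$ equal squares,
and cut each along a diagonal to obtain $\cT_h^c$. Take $\kappa=1$, $k=3$ and the
undamped Jacobi smoother $R=D^{-1}$.

On a square $K$, the basis functions $\phi_1,\phi_2,\phi_3$ of the three moments
vanish on $\partial K$, and no nonzero cubic does. So there is a linear
functional $\ell$ on $V_h^K$ that vanishes on $\P_3(K)$ and has $\ell(\phi_j)=1$
for $j=1,2,3$. Add $\tau\ell(u)\ell(v)$ to the stabilization of any consistent
and stable form on one square. Transfer the result to all squares by translation
and dilation. For fixed $\tau>0$ the method is still consistent, and it satisfies
\eqref{eqn:stab} uniformly in $n$.

For $\phi=\phi_1+\phi_2+\phi_3$ we have
\[
 \phi^t(2D-A)\phi=6\tau-9\tau+c,
\]
with $c$ independent of $\tau$ and $n$. Fix $\tau$ so large that this is
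negative. There is one such $\phi$ in each square, so $2D-A$ is negative definite
on a subspace of dimension $n^2$. The first term of \eqref{eqn:expand} equals
$D^{-1}(2D-A)D^{-1}$, and so it is also negative definite on a subspace of that
dimension. The second term has rank at most $\dim V_h^c=(n-1)^2$, so it
annihilates a nonzero vector of this subspace. Hence $B_{\rm mul}A$ has a
negative eigenvalue for every $n$.

\section{Conclusion}\label{sec:con}
The uniform bounds of \cite{Zhu} come from the elementwise energy inequality
\eqref{eqn:key}, together with the stability of the transfers between the two
spaces. Each local estimate has the same element on both sides, so the weights
$\kappa_K$ and the relative sizes of the elements play no role. The constants do
depend on $k$ and $\rho$. We make no claim about growing order, or about meshes
with arbitrarily short edges.

\begin{thebibliography}{99}

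\bibitem{ahmad}
B.~Ahmad, A.~Alsaedi, F.~Brezzi, L.~D. Marini, and A.~Russo.
Equivalent projectors for virtual element methods.
\emph{Comput. Math. Appl.}, 66:376--391, 2013.

\bibitem{AG}
O.~Axelsson and I.~Gustafsson.
Preconditioning and two-level multigrid methods of arbitrary degree of
approximation.
\emph{Math. Comp.}, 40:219--242, 1983.

\bibitem{basic}
L.~Beir\~ao~da Veiga, F.~Brezzi, A.~Cangiani, G.~Manzini, L.~D. Marini, and
A.~Russo.
Basic principles of virtual element methods.
\emph{Math. Models Methods Appl. Sci.}, 23:199--214, 2013.

\bibitem{guide}
L.~Beir\~ao~da Veiga, F.~Brezzi, L.~D. Marini, and A.~Russo.
The hitchhiker's guide to the virtual element method.
\emph{Math. Models Methods Appl. Sci.}, 24:1541--1573, 2014.

\bibitem{BLR}
L.~Beir\~ao~da Veiga, C.~Lovadina, and A.~Russo.
Stability analysis for the virtual element method.
\emph{Math. Models Methods Appl. Sci.}, 27, 2017. arXiv:1607.05988.

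\bibitem{BN}
W.~M. Boon and E.~Nilsson.
Nodal auxiliary space preconditioners for mixed virtual element methods.
\emph{ESAIM Math. Model. Numer. Anal.}, 59:363--387, 2025.

\bibitem{BGS}
S.~C. Brenner, Q.~Guan, and L.-Y. Sung.
Some estimates for virtual element methods.
\emph{Comput. Methods Appl. Math.}, 17:553--574, 2017.

\bibitem{BS}
S.~C. Brenner and L.-Y. Sung.
Virtual element methods on meshes with small edges or faces.
arXiv:1710.00442, 2017.

\bibitem{CH}
L.~Chen and J.~Huang.
Some error analysis on virtual element methods.
\emph{Calcolo}, 55:5, 2018. arXiv:1708.08558.

\bibitem{HX}
R.~Hiptmair and J.~Xu.
Nodal auxiliary space preconditioning in $H(\mathrm{curl})$ and
$H(\mathrm{div})$ spaces.
\emph{SIAM J. Numer. Anal.}, 45:2483--2509, 2007.

\bibitem{HY}
J.~Huang and Y.~Yu.
Some estimates for virtual element methods in three dimensions.
\emph{Comput. Methods Appl. Math.}, 2022. doi:10.1515/cmam-2022-0062.

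\bibitem{Nep}
S.~V. Nepomnyaschikh.
Decomposition and fictitious domains methods for elliptic boundary value
problems.
In \emph{Fifth International Symposium on Domain Decomposition Methods for
Partial Differential Equations}, pages 62--72. SIAM, 1992.

\bibitem{Vas}
P.~S. Vassilevski.
\emph{Multilevel Block Factorization Preconditioners}.
Springer, 2008.

\bibitem{Ver}
R.~Verf\"urth.
\emph{A Posteriori Error Estimation Techniques for Finite Element Methods}.
Oxford University Press, 2013.

\bibitem{Xu}
J.~Xu.
The auxiliary space method and optimal multigrid preconditioning techniques for
unstructured grids.
\emph{Computing}, 56:215--235, 1996.

\bibitem{Zhu}
Y.~Zhu.
Auxiliary space preconditioners for virtual element methods on polytopal meshes.
arXiv:1812.04423, 2018.

\bibitem{Zhu2}
Y.~Zhu.
Auxiliary space preconditioners for linear virtual element method.
In \emph{Domain Decomposition Methods in Science and Engineering XXV}.
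Springer, 2020.

\end{thebibliography}

\end{document}
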